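# A Sharp Threshold for the Regret of Bayes Mixtures over Binary Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A modified Jeffreys mixture is known to be asymptotically minimax, over all data sequences, for each FSMX model. We determine how badly Bayes mixtures can fail when the FSMX condition is dropped. We treat binary tree models and allow any prior on the model; n is the data size and logarithms are to base 2. If the minimax regret is at most $\rho\log^2 n$ with fixed $\rho<1/4$, some mixture has regret at most $(\frac{1-\sqrt{1-4\rho}}{2}+o(1))\log^2 n$, and this is sharp. For every fixed $\rho>1/4$, the sharp bound jumps to $(1+o(1))\,n\log\log n/\log n$. The trees which attain it depend on n and have polynomially many parameters. For trees with m contexts and $n\ge 2^m$, the largest excess of the best mixture over the minimax regret is $m^2/4+O(m^{3/2})$. In contrast, for every binary FSMX model and every n, some mixture is minimax up to an absolute constant factor.

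## 1 Introduction

We compare the worst case coding regret of Bayes mixtures over a tree model with the minimax regret [9].

Takeuchi, Kawabata & Barron [13] prove that a slight modification of the Jeffreys mixture attains the minimax regret of a fixed FSMX model up to $o(1)$, with no restriction on the sequences. This extends the result of Xie & Barron [17] for memoryless sources. An FSMX model is a tree model in which the present context and the next symbol determine the next context. We ask how much of this optimality survives for other trees, and for trees which are large relative to the data size n.

Some loss is expected. Tree models which are not FSMX are not exponential families (Takeuchi & Kawabata [12]). Takeuchi & Barron [11] find that for non-exponential families, priors on the family do not give asymptotically minimax mixtures. They recover the minimax value by enlarging the family, and treat tree models in [10]. The loss in these analyses is bounded in n. Bounds on the regret of tree mixtures, and their asymptotic optimality up to constant terms, are given in [16, 6]. At the other extreme, Ryabko [8] constructs a class of processes, indexed by infinite sequences, for which sublinear regret is attainable but every Bayes mixture has linear regret. As far as we know, no separation of a comparable size was known for tree models.

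We show that such a separation occurs for binary tree models, and we determine where it begins and how large it is. For each large n there is a tree of polynomial size with minimax regret $(1/4+o(1))\log^2 n$, for which every mixture has regret at least $(1-o(1))\,n\log\log n/\log n$. Both leading constants are best possible (Theorem 1). For fixed trees with m contexts, the bounded loss mentioned above can be as large as $m^2/4$ to leading order, and no larger (Theorem 2). Finally, we show that the failure is due to the absence of the FSMX condition: for binary FSMX models of any size, mixtures lose at most an absolute constant factor (Theorem 3).

The examples use the fact that a tree source can fail to remember that it is in the middle of one of its own long contexts. Then no parameter value makes that context likely, and it contributes little to the minimax regret. An individual sequence, however, can visit such contexts often, and a mixture has to pay for learning their parameters.

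## 2 Preliminaries

We use the terminology of [13], with alphabet $\mathcal X=\{0,1\}$. We write log for the logarithm to base 2 and ln for the natural logarithm. Throughout, $n\ge2$ and $L\stackrel{\rm def}{=}\log n$.

A context tree $T$ is a finite set of strings which is closed under taking postfixes. With $\lambda$ the null string, its set of contexts is
$$\partial T\stackrel{\rm def}{=}(\{as:a\in\mathcal X,\ s\in T\}\cup\{\lambda\})\setminus T .$$
We have $|\partial T|=|T|+1$, and every left-infinite sequence ends with exactly one context.

An initial sequence $x_{-\infty}^0$ is given in advance. For $x\in\mathcal X^n$, let $n_s^a$ count the symbols $a$ of $x$ which follow the context $s$, and let $n_s=n_s^0+n_s^1$. The tree model $S(T)$ consists of the distributions
$$p(x|\eta)=\prod_{s\in\partial T}\eta_s^{\,n_s^1}(1-\eta_s)^{n_s^0},\qquad \eta\in[0,1]^{\partial T}.$$
It is an FSMX model if $sa$ ends with a context for all $s\in\partial T$ and $a\in\mathcal X$. If $T'\subseteq T$, then $S(T')\subseteq S(T)$.

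Let $\hat p(x)=\max_\eta p(x|\eta)$. By [9], the minimax regret is
$$R_n(T)\stackrel{\rm def}{=}\max_{x_{-\infty}^0}\ \min_q\ \max_{x}\ \log\frac{\hat p(x)}{q(x)}=\max_{x_{-\infty}^0}\ \log\sum_{x}\hat p(x),$$
where $q$ ranges over all distributions on $\mathcal X^n$. The regret of the best Bayes mixture is
$$B_n(T)\stackrel{\rm def}{=}\max_{x_{-\infty}^0}\ \inf_w\ \max_{x}\ \log\frac{\hat p(x)}{\int p(x|\eta)\,w(d\eta)} .$$
Here $w$ is any probability measure on $[0,1]^{\partial T}$. It may depend on n and on the initial sequence. Clearly $B_n(T)\ge R_n(T)$.

Let $q_T$ be the mixture under independent Dirichlet$(1/2,1/2)$ priors [7]. It is known [16] that
$$\log\frac{\hat p(x)}{q_T(x)}\le\sum_{s\in\partial T}\gamma(n_s)\le|\partial T|\Big(\frac L2+1\Big),\tag{1}$$
where $\gamma(0)=0$ and $\gamma(j)=\frac12\log j+1$ for $j\ge1$. Note that $\gamma(j)\le j$.

To bound $B_n(T)$ from below, we take the initial sequence to be all zeros and choose a distribution $\pi$ on $\mathcal X^n$. Integration with respect to $w$ shows that
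$$B_n(T)\ge-\log\ \sup_\eta\ \sum_x\pi(x)\frac{p(x|\eta)}{\hat p(x)} .\tag{2}$$

## 3 Results

### 3.1 General Tree Models

Define
$$\Phi_n(r)\stackrel{\rm def}{=}\sup\{B_n(T):R_n(T)\le r\},$$
where $T$ ranges over all binary context trees.

**Theorem 1** *Fix $\rho>0$ and let $n\to\infty$.*

*(a) If $\rho<1/4$, then*
$$\Phi_n(\rho\log^2n)=\Big(\frac{1-\sqrt{1-4\rho}}2+o(1)\Big)\log^2n .$$

*(b) If $\rho>1/4$, then*
$$\Phi_n(\rho\log^2n)=(1+o(1))\frac{n\log\log n}{\log n}.$$

*(c) If $\rho>1/4$, then uniformly for $\rho\log^2n\le r\le n$,*
$$\Phi_n(r)=\Theta\Big(\frac{n\log r}{\log n}\Big).$$

*The lower bounds in (b) and (c) are attained by trees, depending on n, with depth $O(\log^2n)$ and $O(n^2\log^4n)$ contexts.*

**Remark 1:** By (c), for each fixed $\epsilon\in(0,1]$ and all large n, there is a tree model with minimax regret at most $n^\epsilon$ for which every mixture has regret $\Omega(\epsilon n)$.

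**Remark 2:** The lower bounds also apply to any weighting over subtrees of $T$, and to any two-part code which names an element of $S(T)$. The probabilities assigned by such codes are bounded above by a mixture over $S(T)$.

The next theorem covers the setting of [13], in which the tree is fixed and n grows.

**Theorem 2** *As $m\to\infty$, uniformly for $n\ge2^m$,*
$$\max_{T:\,|\partial T|=m}\big(B_n(T)-R_n(T)\big)=\frac{m^2}4+O(m^{3/2}).$$
*The lower bound is attained by a tree which depends on m only.*

### 3.2 FSMX Models

**Theorem 3** *There is an absolute constant $C$ such that $B_n(T)\le C\,R_n(T)$ for every binary FSMX model $S(T)$ and every n.*

**Remark 3:** For a fixed FSMX model, [13] gives the more precise conclusion $B_n(T)-R_n(T)\to0$. Theorem 3 is uniform in the tree, so the jump in Theorem 1 cannot occur among FSMX models. Our value of $C$ is very large.

## 4 Construction of the Trees

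Fix $h\ge3$. Let $b$ be the concatenation of $2^{h-2-j}$ copies of $01^j$, for $j=0,\dots,h-2$ in this order, followed by $01^h$. For $h=3$ we have $b=00010111$. These are the run counts of a de Bruijn cycle.

Within $b$, for each $j\le h-2$, the string $01^j$ is followed $2^{h-2-j}$ times by 0 and equally often by 1. This accounts for all symbols of $b$ except the first and the last. Hence $|b|=2^h$.

Two occurrences of $b$ cannot overlap. Indeed, a postfix of $b$ which starts with 0 contains $1^h$, and no proper prefix does.

We call $0b$ and $1b$ *blocks*, and put
$$P\stackrel{\rm def}{=}2^h+1,\qquad\beta\stackrel{\rm def}{=}2^{-(P-3)} .$$
We call $T$ a *block tree* if $01^h\in T$ and every element of $T$ is a postfix of a concatenation of blocks.

In a block tree, $0,01,\dots,01^{h-1}$ are contexts. Since $\eta_s(1-\eta_s)\le1/4$, for every $\eta$ and every past we have
$$\Pr(\text{the next }2^h\text{ symbols form }b)\le\beta .\tag{3}$$
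Thus no source in $S(T)$ produces $b$ much more often than a fair coin does. This keeps the minimax regret small.

**Lemma 1** *Let $T$ be a block tree and $J\ge1$ an integer. Call a context short if $|s|\le JP$, and let $m$ be the number of short contexts. Put $k(s)=\lfloor(|s|-1)/P\rfloor$ and $\Lambda_k=2kP+12n\beta^k$. Then*
$$R_n(T)\le\frac12\sum_{s\ \rm short}\log(m+\Lambda_{k(s)})+\frac{3m}2+\frac{\Lambda_J}2 .$$
*The last term can be omitted if all contexts are short.*

**Proof:** Fix any initial sequence. Let $N_k$ be the number of $t\in\{0,\dots,n-1\}$ such that $x_{-\infty}^t$ ends with $k$ blocks. We first show that for every $\eta$,
$$\log E_\eta4^{N_k}\le\Lambda_k .\tag{4}$$
This is trivial for $k=0$. For $k\ge1$, call $t$ good if it is counted in $N_k$ and $t\ge kP$. At most $kP$ counted times are not good.

Split the good times into maximal progressions of difference $P$. A progression with $i$ terms forces $k+i-1$ occurrences of $b$ inside $x$. Two different progressions force no common occurrence, since otherwise they would belong to one longer progression.

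By (3), a prescribed set of good times therefore has probability at most $\prod\beta^{k+i-1}$, where the product is over its progressions. Summing over the starting points and lengths of the progressions gives
$$E_\eta4^{N_k}\le4^{kP}\Big(1+\sum_{i\ge1}4^i\beta^{k+i-1}\Big)^n\le4^{kP}\exp(8n\beta^k).$$
This proves (4).

A short context $s$ ends with $k(s)$ blocks, so $n_s\le N_{k(s)}$. Put $\mu_s=m+\Lambda_{k(s)}$. Since $\frac12\log y\le y$,
$$\gamma(n_s)\le\tfrac12\log\mu_s+1+N_{k(s)}/\mu_s .$$
Every other context ends with $J$ blocks, so the sum of $\gamma(n_s)$ over those contexts is at most $N_J$. As $q_T$ is a mixture, (1) yields
$$\sum_x\hat p(x)\le\sup_\eta E_\eta2^{\sum_s\gamma(n_s)}\le\prod_{s\ \rm short}(2\sqrt{\mu_s})\ \sup_\eta E_\eta\Big[(4^{N_J})^{1/2}\prod_{s\ \rm short}(4^{N_{k(s)}})^{1/(2\mu_s)}\Big].$$
The exponents sum to at most 1. By Hölder's inequality and (4), the last expectation is at most $2^{\Lambda_J/2+m/2}$. If all contexts are short, the factor with $N_J$ is absent. **Q.E.D.**

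Since $(P-3)k(s)\ge|s|-P-3|s|/P$, the terms in Lemma 1 satisfy
$$\log(m+\Lambda_{k(s)})\le\max\{L-|s|,0\}+O(P+m/P)\qquad\text{when }|s|\le m.\tag{5}$$

### 4.1 Trees above the Threshold

For a string $v=a_1\cdots a_j$, let $\phi(v)=a_1b\,a_2b\cdots a_jb$. Take integers $G\ge1$ and $2\le K\le n$, and put $I=\lceil2L/\log K\rceil+1$. Let $T(G,K)$ be the set of all postfixes of the strings
$$\phi(10^{g_1}10^{g_2}\cdots10^{g_I}),\qquad g_1,\dots,g_I\in\{G,\dots,G+K-1\}.\tag{6}$$
This is a block tree. There are at most $n^2K^2$ strings (6), and each has length at most $IP(G+K)$.

The next proof uses many sequences, each of which needs its own parameter values. Ryabko's example [8] rests on the same principle.

**Lemma 2** $\displaystyle B_n(T(G,K))\ge\frac{n\log K}{P(G+K)}-6L .$

**Proof:** Let $Q=\lfloor n/(P(G+K))\rfloor-1$. It suffices to prove the bound $(Q-I+1)\log K-1$, and we may assume $Q\ge I$.

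Choose $g_1,\dots,g_Q$ independently and uniformly from $\{G,\dots,G+K-1\}$. Two given windows of $I-1$ consecutive terms agree with probability $K^{-(I-1)}\le n^{-2}$, whether or not they overlap. Hence, with probability at least $1/2$, all these windows are distinct.

Among the sequences with distinct windows, at least $K^{Q-I+1}/2$ share the same first $I-1$ terms. Let $\mathcal C\subseteq\mathcal X^n$ be the set of the corresponding strings
$$x=\phi(10^{g_1}\cdots10^{g_Q}1)\,0\cdots0 .$$

Call $u$ a branch point if both $u0$ and $u1$ are prefixes of elements of $\mathcal C$. Two elements of $\mathcal C$ first differ in some $g_i$ with $i\ge I$, so every branch point ends with a string of the form (6). That string belongs to the tree. It is therefore a postfix of the context which follows $u$.

In each $x\in\mathcal C$, the string $b$ occurs only where $\phi$ has placed it. Since the windows are distinct, each string (6) occurs at most once in $x$. Hence the context following a branch point $u$ of $x$ has $n_s=1$. Its factor in $p(x|\eta)/\hat p(x)$ is the conditional probability of the symbol after $u$. All other factors are at most 1. Thus
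$$\sum_{x\in\mathcal C}\frac{p(x|\eta)}{\hat p(x)}\le\sum_{x\in\mathcal C}\ \prod_{u}p(x_{|u|+1}|u,\eta)=1,$$
where the product is over the branch points which are prefixes of $x$. The equality holds because these products form the distribution of a random descent through the prefixes of $\mathcal C$.

Now apply (2) with $\pi$ uniform on $\mathcal C$. **Q.E.D.**

### 4.2 Trees below the Threshold

For large $m$, choose $h$ so that $P=\Theta(\sqrt m)$. Let $T_m$ be the set of postfixes of length at most $m-2$ of the periodic sequence $\cdots0b\,0b$. It is a block tree whose $m$ contexts have lengths $1,2,\dots,m-1,m-1$. Lemma 1 and (5) give
$$R_n(T_m)\le\frac{mL}2-\frac{m^2}4+O(m^{3/2})\qquad(n\ge2^m).\tag{7}$$
The following lemma shows that no mixture obtains the saving $m^2/4$.

**Lemma 3** *If $0\in\partial T$, $|\partial T|=m$ and $n\ge128m^5\ln n$, then*
$$B_n(T)\ge\frac{mL}2-4m\log m-6m-2 .$$

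**Proof:** For a string $u$, let $c(u)$ be the vector of counts $(n_s^a)$ of $u0^m$, read after the all-zero past. All contexts have length less than $m$, so these vectors add when such strings are concatenated. Put $Q=n/(4m^2)$. For $t\in[0,Q]^{\partial T}$, let
$$\nu(t)=\sum_{s\in\partial T}\big(t_s\,c(s)+Q\,c(s1)\big).$$
Each of the $2m$ strings involved has length at most $2m$, so $\alpha\stackrel{\rm def}{=}n/\|\nu(t)\|_1\ge1$.

Multiply the $2m$ coefficients by $\alpha$ and round them down. Concatenate that many copies of the corresponding strings, and pad with zeros to length n. The resulting sequence $x(t)$ has a count vector within $\ell_1$ distance $8m^2$ of $\alpha\nu(t)$. Let $\pi$ be the distribution of $x(t)$ for uniform $t$.

Fix $\eta$. Define a linear map $\xi$ on count vectors by $\xi_s=n_s^1-\eta_sn_s$. It satisfies $\|\xi(\nu)\|_2\le\|\nu\|_1$, and hence
$$\|\xi(\nu(t))\|_2^2\le2\|\xi(x(t))\|_2^2+128m^4.$$
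Pinsker's inequality gives $p(x|\eta)/\hat p(x)\le\exp(-2\|\xi(x)\|_2^2/n)$. Therefore
$$\frac{p(x(t)|\eta)}{\hat p(x(t))}\le\exp\Big(1-\frac{\|\xi(\nu(t))\|_2^2}n\Big).\tag{8}$$

Suppose first that $\eta_s<1/(8m^2)$ for some $s$. Then $\xi_s(\nu(t))\ge Q-n/(8m^2)=Q/2$ for all $t$, and (8) is at most $\exp(1-n/(64m^4))\le {\rm e}\,n^{-2m}$.

Suppose next that $\eta_s\ge1/(8m^2)$ for all $s$. Every context $s\ne0$ ends with 1. While $s0^m$ is read, $s$ occurs once and is followed by 0, and every other context which occurs has fewer ones than $s$.

Order the contexts by their numbers of ones. Then the linear part of $t\mapsto\xi(\nu(t))$ is triangular. Its diagonal entries are $-\eta_s$ for $s\ne0$ and $-(m+1)\eta_0$ for $s=0$. By a Gaussian integral, the average of (8) over $t$ is at most
$${\rm e}\Big(\frac{8m^2\sqrt{\pi n}}Q\Big)^m\le {\rm e}\Big(\frac{64m^4}{\sqrt n}\Big)^m .$$
This last bound covers both cases, and (2) gives the claim. **Q.E.D.**

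## 5 Proofs of Theorems 1 and 2

We need two bounds which hold for all trees. The first uses the classical method of bounding mutual information by an estimation error (see Davisson [3]).

**Lemma 4** *Suppose that all contexts of $T$ have length at most $\ell$, where $1\le\ell\le n/2$. Then*
$$R_n(T)\ge\frac12\sum_{s\in\partial T}(L-|s|-3\log\ell-10).$$

**Proof:** Let the $\eta_s$ be independent and uniform on the interval of length $1/(2\ell)$ centered at $1/2$. Draw $X$ from $p(\cdot|\eta)$. Maximum regret dominates average redundancy, so in terms of mutual information,
$$R_n(T)\ge \mathrm I(\eta;X)\ge\sum_s\mathrm I(\eta_s;X).$$

Fix $\eta$ and $s$. Given any past, the next $\ell$ symbols end with $s$ with probability at least $2^{-|s|}(1-1/(2\ell))^\ell\ge2^{-|s|-1}$. Hence $n_s$ stochastically dominates a binomial variable with mean
$$\mu=\lfloor(n-1)/\ell\rfloor2^{-|s|-1}\ge n2^{-|s|}/(4\ell).$$
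Chebyshev's inequality gives $\Pr(n_s<\mu/2)\le4/\mu$.

The symbols generated at $s$ form an initial part of an i.i.d. sequence. Estimate $\eta_s$ by the mean of the first $\lceil\mu/2\rceil$ of them, or by $1/2$ if there are fewer. The mean squared error is at most $1/(2\mu)+1/\mu\le2/\mu$. The Gaussian bound on differential entropy now gives
$$\mathrm I(\eta_s;X)\ge\log\frac1{2\ell}-\frac12\log\frac{4\pi {\rm e}}\mu\ge\frac12\log\frac{n2^{-|s|}}{64\pi {\rm e}\,\ell^3}.$$
Finally, $64\pi {\rm e}<2^{10}$. **Q.E.D.**

In a tree with $m$ contexts, all contexts have length less than $m$, and by induction their lengths sum to at most $m(m+1)/2$. Hence Lemma 4 implies
$$R_n(T)\ge\frac{mL}2-\frac{m^2}4-O(m\log m)\qquad(|\partial T|=m\ge2,\ n\ge2^m).\tag{9}$$

The second bound controls $B_n(T)$ by the part of $T$ near the root, however large the rest may be.

**Lemma 5** *Let $\ell\ge1$, $T'=\{s\in T:|s|<\ell\}$ and $m=|\partial T'|$. Then*
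$$B_n(T)\le\frac{n+\ell}\ell\log m+m\Big(\frac L2+1\Big).$$

**Proof:** We use $q_{T'}$, which is a mixture over $S(T)$. Let $U=\{u\in T:|u|=\ell\}$. The contexts in $\partial T'\setminus U$ are also contexts of $T$, and they contribute the same factors to the two maximum likelihoods. The remaining factors for $T$ are at most 1. By (1) for $T'$, it suffices to show
$$\sum_{u\in U}n_uH(n_u^1/n_u)\le\frac{n+\ell}\ell\log m,\tag{10}$$
where $H$ is the binary entropy function and the counts refer to $T'$.

Extend $x_{1-\ell}^n$ periodically, and let $(X_t)$ be a uniformly random shift of this extension. The process is stationary, so
$$\sigma=\sum_{u\in U}\Pr(X_{t-\ell}^{t-1}=u)\,H\big(\Pr(X_t=1\mid X_{t-\ell}^{t-1}=u)\big)$$
does not depend on $t$. The quantity $n_uH(n_u^1/n_u)$ is nondecreasing in both $n_u^0$ and $n_u^1$. Hence the left side of (10) is at most $(n+\ell)\sigma$.

For a string $v$, let $N(v)$ be one plus the number of elements of $T'$ which have $v$ as a *prefix*. Then $N(\lambda)=m$ and $1\le N(va)\le N(v)$. Moreover,
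$$N(v0)+N(v1)=N(v)\qquad\text{for }v\in T'.$$

Let $1\le t\le\ell$. If $X_{t-\ell}^{t-1}\in U$, then its postfix $v=X_1^{t-1}$ belongs to $T'$, so $a\mapsto N(va)/N(v)$ is a probability distribution. Entropy is at most cross entropy. Since the logarithm below is also nonnegative when $X_{t-\ell}^{t-1}\notin U$, we get
$$\sigma\le E\log\frac{N(X_1^{t-1})}{N(X_1^t)} .$$
Summing over $t=1,\dots,\ell$ gives $\ell\sigma\le\log m$. **Q.E.D.**

**Proof of Theorem 2:** The upper bound follows from (1) and (9). For the lower bound, use the tree $T_m$ with (7) and Lemma 3. The condition of Lemma 3 holds for all $n\ge2^m$ once $m$ is large. **Q.E.D.**

**Proof of Theorem 1:** *Part (a).* The function $\mu/2-\mu^2/4$ is increasing on $[0,1]$, and it equals $\rho$ at $\mu_0=1-\sqrt{1-4\rho}$.

Fix $\mu\in(\mu_0,1)$. A tree with at least $\lceil\mu L\rceil$ contexts contains a tree with exactly that many. By (9), its minimax regret exceeds $\rho L^2$ for large n. Thus $R_n(T)\le\rho L^2$ implies $|\partial T|\le\mu L$, and (1) gives $B_n(T)\le\mu L^2/2+O(L)$.

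Conversely, fix $\mu\in(0,\mu_0)$ and let $m=\lfloor\mu L\rfloor$. For large n, (7) gives $R_n(T_m)\le\rho L^2$, and Lemma 3 gives $B_n(T_m)\ge(\mu/2-o(1))L^2$. Letting $\mu\to\mu_0$ from both sides proves (a).

*Upper bounds in (b) and (c).* Fix $\epsilon\in(0,1)$ and let $\ell=\lfloor(1-\epsilon)L\rfloor$. Suppose $R_n(T)\le r$, and take $T'$ and $m$ as in Lemma 5. For large n, Lemma 4 applied to $T'$ gives $r\ge m\epsilon L/3$. Hence
$$\Phi_n(r)\le\frac{n+\ell}\ell\log\frac{3r}{\epsilon L}+\frac{3r}\epsilon .$$
For $r=\rho L^2$, the right side is $(1/(1-\epsilon)+o(1))\,n\log L/L$. Since $\epsilon$ is arbitrary, this is the upper bound in (b). For (c), take $\epsilon=1/2$ and note that $r\le n\log r/L$ when $3\le r\le n$.

*Lower bound in (b).* Choose $h$ so that $P=\Theta(\log L)$. Let
$$G=\lceil L/(P-3)\rceil,\qquad K=\lceil G/P\rceil,\qquad T=T(G,K).$$
Then $PG$ and $P(G+K)$ are both $(1+o(1))L$, and $\log K=(1+o(1))\log L$. Lemma 2 gives
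$$B_n(T)\ge(1-o(1))\frac{n\log L}{L}.$$

Apply Lemma 1 with $J=G$. All strings (6) end with $(0b)^G$, so there is exactly one short context of each length $1,\dots,GP$. Also $n\beta^G\le1$, so $\Lambda_J=O(L)$. By (5),
$$R_n(T)\le\frac12\sum_{j\ge1}\max\{L-j,0\}+O\big(L(P+L/P)\big)=\Big(\frac14+o(1)\Big)L^2 .$$
This is less than $\rho L^2$ for large n.

*Lower bound in (c).* For $r\le L^7$, the bound follows from (b), because $\Phi_n$ is nondecreasing. For $L^7<r\le n$, take $h=3$, so that $P=9$. Let
$$D=\lfloor\log(r/L^3)\rfloor,\qquad G=\lceil L/D\rceil,\qquad T=T(G,2).$$
For large n we have $\frac12\log r\le D\le L<I$. Since $G+2\le4L/D$, Lemma 2 gives
$$B_n(T)\ge \frac{nD}{36L}-6L=\Omega\Big(\frac{n\log r}L\Big).$$

Apply Lemma 1 with $J=DG$, so that $L\le J\le2L$ and $\Lambda_J=O(L)$. The last $J$ blocks of a string (6) are determined by the last $D-1$ of the numbers $g_i$. Hence $T$ has at most $2^{D-1}JP$ elements of length less than $JP$. There are thus $O(r/L^2)$ short contexts, and each contributes $O(L)$ to the bound. Therefore $R_n(T)=O(r/L)$, which is at most $r$ for large n.

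In both constructions, $K$, $I$ and $P(G+K)$ are $O(L)$. This gives the stated depth and size. **Q.E.D.**

## 6 Proof of Theorem 3

We construct the prior by drawing artificial data from a normalized maximum likelihood distribution and perturbing its maximum likelihood estimate. The analysis counts Markov types through Eulerian circuits, as Jacquet & Szpankowski [5] do for a fixed model. Here the estimates must be uniform in the model.

We use the matrix tree theorems and the following known facts.

- **(F1)** Every section of $[-1/2,1/2]^d$ by a $k$-dimensional linear subspace has $k$-dimensional volume at least 1 (Vaaler [14]).
- **(F2)** If the symmetric part of a real matrix $A$ is positive definite, then $\det A\ge\det((A+A^{\top})/2)$ (Ostrowski–Taussky; see [4]).
- **(F3)** In a directed multigraph with equal in- and out-degrees, order the outgoing edges at each vertex. Suppose that the last edges of the vertices other than a given root form a spanning tree directed toward the root. Then the walk from the root which follows these orders uses every edge [15].
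- **(F4)** For integers $i,j\ge1$, we have $\binom{i+j}{i}i^ij^j/(i+j)^{i+j}\ge\sqrt{(i+j)/(8ij)}$ (see [2, Lemma 17.5.1]).

Fix an FSMX model and an initial sequence, and put $M=270^2$. Let $\mathcal Y$ be the set of tuples $y=(y_1,\dots,y_{2M})$ of strings of length at most $3Mn$. Each string is read after the given initial sequence. Let $f_s^a$ be the total counts of $y$, and let $\hat p(y)=\max_\eta\prod_ip(y_i|\eta)$.

For $x\in\mathcal X^n$, define
$$\mathcal Y(x)=\{y\in\mathcal Y:\ Mn_s^a\le f_s^a\le3Mn_s^a\text{ for all }s,a\}.$$
Let $W=\{s:n_s^0n_s^1>0\}$. For $s\in W$, put $v_s=n_s^0n_s^1/n_s$, which is at least $1/2$.

**Lemma 6** $\displaystyle\sum_{y\in\mathcal Y(x)}\hat p(y)\ge\prod_{s\in W}\frac{\sqrt{Mv_s}}{30}.$

**Proof:** By the FSMX condition, $x$ traces a path in a deterministic automaton whose states are the contexts. Let $s_*$ be its final state and $V=W\cup\{s_*\}$.

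Cut the path at its visits to $V$. The first piece, possibly empty, ends at some $s_1\in V$. A state outside $V$ always emits the same symbol in $x$, so each later piece is determined by its first state $s$ and first symbol $a$.

Regard the distinct later pieces as the edges $e=(s,a)$ of a connected directed multigraph $(V,E)$, with weights $\nu_e=n_s^a$. At each vertex $s$, the outgoing weight minus the incoming weight is $1\{s=s_1\}-1\{s=s_*\}$. Put
$$k=|E|-|V|+1,\qquad\Theta=\sum_F\prod_{e\in F}\nu_e,$$
where $F$ ranges over the spanning trees, with directions ignored. Note that $k\ge|W|\ge|V|-1$.

*Counting types.* This step is a standard use of (F1) to count lattice points; compare [1]. The integer circulations on $(V,E)$ are the vectors $\Gamma z$ with $z\in\mathbb Z^k$, where $\Gamma$ is a fundamental cycle matrix. A maximal minor of $\Gamma$ is $\pm1$ if its rows are the complement of a spanning tree, and 0 otherwise.

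Let $\mathcal K=\{z\in\mathbb R^k:|(\Gamma z)_e|\le M\nu_e\text{ for all }e\}$. The map $z\mapsto((\Gamma z)_e/(2M\nu_e))_e$ sends $\mathcal K$ onto a central section of the unit cube. By the Cauchy–Binet formula, it multiplies volume by
$$\Big(\sum_F\prod_{e\notin F}(2M\nu_e)^{-2}\Big)^{1/2}\le\frac{\Theta}{(2M)^k\prod_e\nu_e}.$$
So (F1) gives ${\rm vol}(\mathcal K/2)\ge M^k\prod_e\nu_e/\Theta$.

By averaging, some translate of $\mathcal K/2$ contains at least this many integer points. Subtracting one of them from all gives as many integer points in $\mathcal K$. Hence there are at least
$$M^k\prod_e\nu_e\Big/\Theta\tag{11}$$
integer vectors $f=2M\nu+\Gamma z$ with $M\nu\le f\le3M\nu$. For $k=0$ this is trivial.

*Counting tuples of a given type.* Fix such an $f$, and write $f_s=f_s^0+f_s^1$. Take $f_e$ copies of each edge and add $2M$ return edges from $s_*$ to $s_1$. The in- and out-degrees are now equal.

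At each $s\in V$, list $f_s^0$ zeros and $f_s^1$ ones in some order. Require the last entries at the vertices $s\ne s_*$ to form a tree directed toward $s_*$. Put the return edges at the head of the list of $s_*$. By (F3), these lists define an Eulerian circuit.

Cut the circuit at the return edges, and put the first piece of $x$ in front of each of the $2M$ parts. The result is an element of $\mathcal Y(x)$, and the lists can be recovered from it. The number of elements obtained in this way is
$$\prod_{s\in W}\binom{f_s}{f_s^1}\ \cdot\sum_{F\to s_*}\ \prod_{(s,a)\in F}\frac{f_s^a}{f_s},$$
where the sum is over spanning trees directed toward $s_*$.

We have $f_s^0f_s^1/f_s\le3Mv_s$ and $f_s^a/f_s\ge n_s^a/(3n_s)$ for $s\in W$. By (F4) and the directed matrix tree theorem, the sum of $\hat p(y)$ over these elements is at least
$$\prod_{s\in W}(24Mv_s)^{-1/2}\cdot\frac{\det A}{\prod_{s\in V\setminus\{s_*\}}3n_s}.\tag{12}$$
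Here $A$ is the out-degree Laplacian for the weights $\nu$, with the row and column of $s_*$ removed.

Let $\Delta$ be the corresponding reduced Laplacian of the undirected multigraph. It is positive definite and $\det\Delta=\Theta$. The matrix $A+A^\top-\Delta$ is diagonal, and its entries are the differences between outgoing and incoming weights. These are nonnegative on $V\setminus\{s_*\}$. Hence (F2) gives $\det A\ge2^{-(|V|-1)}\Theta$.

When we multiply (11) and (12), the factor $\Theta$ cancels. Since $\prod_e\nu_e/\prod_{s\in V\setminus\{s_*\}}n_s\ge\prod_{s\in W}v_s$, the product is at least
$$\prod_{s\in W}\frac{Mv_s}{6\sqrt{24Mv_s}}\ge\prod_{s\in W}\frac{\sqrt{Mv_s}}{30}.$$
**Q.E.D.**

**Proof of Theorem 3:** Let $Z=\sum_{y\in\mathcal Y}\hat p(y)$. Define the prior $w$ by drawing $y$ with probability $\hat p(y)/Z$ and then choosing the $\eta_s$ independently, as follows.

- If $f_s^0f_s^1>0$, take $\theta_s=\ln(\eta_s/(1-\eta_s))$ uniform on the interval of radius 3 around $\ln(f_s^1/f_s^0)$.
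- Otherwise, let $\eta_s=1$ if $f_s^1>0$, and $\eta_s=0$ if not.

Fix $x$ and condition on some $y\in\mathcal Y(x)$. The contexts outside $W$ contribute the factor 1 to $p(x|\eta)/\hat p(x)$.

For $s\in W$, let $\hat\theta_s=\ln(n_s^1/n_s^0)$ and $\delta=(2v_s)^{-1/2}\le1$. The center of the interval is within $\ln3$ of $\hat\theta_s$. So the event $|\theta_s-\hat\theta_s|\le\delta$ has probability $\delta/3$.

Within distance 1 of $\hat\theta_s$, the second derivative of $-\ln p(x|\eta)$ in $\theta_s$ is $n_s\eta_s(1-\eta_s)\le {\rm e}\,v_s$. On the event above, the factor of $s$ is therefore at least $\exp(-{\rm e}/4)>1/2$. Its conditional expectation is at least $\delta/6\ge1/(9\sqrt{v_s})$.

By Lemma 6 and the choice of $M$,
$$\frac{\int p(x|\eta)\,w(d\eta)}{\hat p(x)}\ge\frac1Z\prod_{s\in W}\frac{\sqrt{Mv_s}}{270\sqrt{v_s}}=\frac1Z .$$
Thus the maximum regret of this mixture is at most $\log Z$.

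The quantity $R_j(T)$ is nondecreasing in $j$. It is also subadditive, because it is maximized over initial sequences. Since $\hat p(y)\le\prod_i\hat p(y_i)$, we obtain
$$\log Z\le2M\big(\log(3Mn+1)+3MR_n(T)\big).$$
Finally, $S(T)$ contains all Bernoulli sources, so $R_n(T)\ge1$ and, by (F4), $R_n(T)\ge(L-1)/2$. Hence $\log Z\le CR_n(T)$ for an absolute constant $C$. **Q.E.D.**

## 7 Concluding Remark

For binary tree models, Bayes mixtures stay within a constant factor of the minimax regret under the FSMX condition. Without it, every mixture can have nearly linear regret once the minimax regret exceeds $\frac14\log^2n$ by any fixed factor. For such trees, a code which goes outside the model, as in [10, 11], is needed even to obtain the correct order of growth.

We have not determined the behavior at $\rho=1/4$, the leading constant in Theorem 1(c), or the best constant in Theorem 3. We have not treated larger alphabets.
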